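\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks,linkcolor=cyan,citecolor=cyan]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\newcommand{\VV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\arcosh}{arcosh}
\begin{document}
\title{\bf Asymptotic Efficiency of the von Mises Iterates for the Largest
Eigenvalue of Noncentral Gaussian Sample Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\small{\bf Abstract:} Let $X$ be a $p\times n$ matrix with independent
$N(\mu,\sigma^2)$ entries, let $W=XX^T/n$, and let $p/n\to c\in(0,\infty)$. We ask how
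accurately the largest eigenvalue of $W$ can be found from $k$ adaptive matrix--vector
products, taken alternately with $X^T$ and $X$. Put $\theta=\mu^2\sqrt{np}/\sigma^2$.
If $\liminf\theta>1$ and $k=o(\sqrt n)$, an explicit function of the first $k$ von Mises
quotients has an asymptotically normal error with explicit variance, and no algorithm
has an asymptotically more concentrated error. For every $\mu=\mu_n\ge0$ and
$k+1\le(2-\delta_0)\min(p,n)$, we find the leading exponent of the optimal error. The
fluctuation of the eigenvalue can be resolved if and only if
$k\max(\log\theta,n^{-1/3})\to\infty$. The exponent bounds extend to blocks of vectors,
with an additional factor $O(n^{1/6})$ at worst between the upper and the lower bound.}

\section{Introduction}

Let $X$ be a $p\times n$ matrix whose entries are independent $N(\mu,\sigma^2)$ random
variables, and let $\lambda_1$ be the largest eigenvalue of $W=XX^T/n$. Throughout,
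$p/n\to c\in(0,\infty)$, $\sigma>0$ is fixed, and $\mu\ge0$ may depend on $n$. We write
$|\cdot|$ for the Euclidean or Hilbert--Schmidt norm and $\|\cdot\|$ for the operator
norm. The relation $A\le B+O_P(E)$ means that $(A-B)_+/E$ is tight.

For $\mu=0$, $\lambda_1$ has Tracy--Widom fluctuations \cite{john}. It separates from the
bulk when
\[
\theta=\mu^2\sqrt{np}/\sigma^2
\]
exceeds $1$ \cite{bgn}, and for fixed $\mu>0$ it is asymptotically normal
\cite{silv94,bryc,cs}. Following F\"uredi and Koml\'os \cite{fk}, Cheng and Song
\cite{cs} derive the normal limit from the first two von Mises quotients
\[
\lambda_1^{(j)}=\frac{\one^TW^j\one}{\one^TW^{j-1}\one},\qquad \one=(1,\dots,1)^T .
\]
They show that $\lambda_1=\lambda_1^{(1)}+p\sigma^2/n+O_P(\sqrt p/n)$. Thus the single
product $X^T\one$ determines the fluctuation of $\lambda_1$. We ask how much of
$\lambda_1$ the first $k$ quotients determine, and whether any other $k$ products could
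determine more.

A \emph{$(k,b)$-algorithm} makes $k\ge1$ passes over $X$. In each pass it chooses $b$
vectors and receives their products with $X^T$ (odd passes) or with $X$ (even passes).
It then returns a number $\widehat\lambda$. Its choices may depend measurably on the
earlier answers, on an independent random seed, and on $\mu$ and $\sigma$. Both $k$ and
$b$ may depend on $n$. A product with $W$ takes two passes, and
$\lambda_1^{(1)},\dots,\lambda_1^{(k)}$ are computed by a $(k,1)$-algorithm.

To define our estimator, put, for $z>\sqrt{p'}+\sqrt{n'}$,
\begin{equation}\label{kappa}
\kappa(z;p',n')=\arcosh\frac{z^2-p'-n'}{2\sqrt{p'n'}},\qquad
\bar y(z;p',n')=\sqrt{p'n'}\,e^{-\kappa(z;p',n')} .
\end{equation}
Let $J_k$ be the symmetric tridiagonal matrix of order $k+1$, with zero diagonal and
positive off-diagonal entries, such that
$(J_k^{2j})_{11}=(n/\sigma^2)^j\lambda_1^{(1)}\cdots\lambda_1^{(j)}$ for $j\le k$. These
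equations determine its entries one after another. Take $p'=p-\lceil(k+1)/2\rceil$ and
$n'=n-\lfloor(k+1)/2\rfloor$, and let $d=p'$ for odd $k$ and $d=n'$ for even $k$. The
equation
\begin{equation}\label{est}
z=\lambda_{\max}\Big(J_k+\frac{d+\bar y(z;p',n')}{z}\,e_{k+1}e_{k+1}^T\Big)
\end{equation}
has at most one root. Set $\widehat\lambda_k=\sigma^2z^2/n$ at that root, and
$\widehat\lambda_k=0$ if there is none. This estimator does not use $\mu$.

\begin{theorem}\label{t1}
Suppose that $\liminf\theta>1$ and $kb=o(\sqrt n)$. Put
\[
v_k=\frac{\sigma^2\sqrt{2p}}{n}\Big(1+\frac{\sigma^2}{p\mu^2}\Big)
\sqrt{1-\theta^{-2}}\;\theta^{1-k}.
\]
Then $(\widehat\lambda_k-\lambda_1)/v_k$ converges in distribution to $N(0,1)$. Moreover,
for every sequence of $(k,b)$-algorithms and every $x>0$,
\[
\limsup_{n\to\infty}\PP\big(|\widehat\lambda-\lambda_1|\le xv_k\big)
\le\PP\big(|N(0,1)|\le x\big).
\]
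\end{theorem}

For fixed $\mu>0$, solving \eqref{est} gives
$\widehat\lambda_1=\lambda_1^{(1)}+p\sigma^2/n+O_P(1/n)$. Hence the approximation in
\cite{cs} is the best possible from one product with $X^T$, including the constant.
For fixed $\mu>0$ and fixed $k$, the optimal error has order $n^{1/2-k}$.

Our second result covers every mean, and allows the number of products to be
proportional to $n$. Define
\begin{gather*}
\vartheta=\max(\theta,1+n^{-1/3}),\qquad a=1-\vartheta^{-1},\qquad
s_*^2=p+n+\sqrt{np}\,(\vartheta+\vartheta^{-1}),\\
\Delta=\frac{\sigma^2s_*\sqrt a}{n},\qquad
\kappa_*(x)=\kappa\Big(s_*;p-\frac x2,n-\frac x2\Big),\qquad
I=\int_0^{k-1/2}\kappa_*(bx)\,dx,\\
\eta=\min\big\{(b/(na))^{1/2},(b/n)^{1/3}\big\},\qquad E=1+k\eta .
\end{gather*}
The number $\Delta$ is the scale on which $\lambda_1$ fluctuates. It has order $1$ for
fixed $\mu>0$ and order $n^{-2/3}$ for $\mu=0$.

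\begin{theorem}\label{t2}
Let $\mu=\mu_n\ge0$ be arbitrary, and let $(k+1)b\le(2-\delta_0)\min(p,n)$ for a fixed
$\delta_0>0$. Every sequence of $(k,b)$-algorithms satisfies
\begin{equation}\label{low}
|\widehat\lambda-\lambda_1|\ge\Delta\exp\big(-I-O_P(E)\big).
\end{equation}
The von Mises iteration on a block of $b$ vectors containing $\one$ gives a
$(k,b)$-algorithm with
\begin{equation}\label{up}
|\widehat\lambda-\lambda_1|\le\min(b^2,a^{-1/2})\,\Delta\exp\big(-I+O_P(E)\big).
\end{equation}
Here $E=O(1+I^{2/3})$.
\end{theorem}

The factor $\min(b^2,a^{-1/2})$ is bounded if $b$ is bounded or $\liminf\theta>1$, and
it is always $O(n^{1/6})$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{t2} with $b=1$, some sequence of algorithms achieves
$\widehat\lambda-\lambda_1=o_P(\Delta)$ if and only if $k\log\vartheta\to\infty$. In
particular, one product suffices if and only if $\mu\sqrt n\to\infty$.
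\end{corollary}

If $\theta\le1$, $kb=o(n)$ and $k^3b/n\to\infty$, then
$I\sim\frac{\sqrt2}{3}(p^{-1/2}+n^{-1/2})\,b^{1/2}k^{3/2}$. With $b\asymp n^\beta$
vectors per pass, $0\le\beta<1$, resolving the Tracy--Widom fluctuation therefore takes
$n^{(1-\beta)/3+o(1)}$ passes.

The closest lower bounds are those of Simchowitz, El Alaoui and Recht \cite{ser}. They
determine, up to constants, the number of products needed to find an unknown planted
direction when the dimension is a large polynomial in the inverse gap. Later bounds use
a hidden Wishart block \cite{bhsw} or a reduction to block Krylov methods
\cite{chewi,bn,dem}; see also \cite{chen}. Exact optimality results for estimating a
signal in a bounded number of iterations appear in \cite{cmw}. Zhang \cite{zhang}
studies low-degree polynomial approximation of the top eigenpair of a random matrix,
including the critical degree $n^{1/3}$. Fluctuations of particular Krylov methods on
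sample covariance matrices are computed in \cite{pt,dt}, and superlinear convergence of
the Lanczos method is analyzed in \cite{kuij}. We know of no earlier result that
identifies the limit law of the optimal error for $\lambda_1$ among all adaptive
algorithms, or its exponent uniformly through the transition at $\theta=1$.

The main new step is Lemma \ref{bal}. Let $\alpha$ and $\beta$ be the lengths of the
parts of the top left and right singular vectors that an algorithm has not yet explored.
The lemma gives sharp bounds for $\beta/\alpha$ and $\alpha/\beta$, whatever the
queries were. A pass changes only one of the two lengths, so these bounds limit the
progress of each pass. The remaining uncertainty in $\lambda_1$ is governed by
$\alpha\beta$.

Several tools are borrowed. The Gaussian law of the unexplored block is used as in
\cite{ser,bhsw}, and for Krylov queries it goes back to \cite{silv85}. The last term in
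\eqref{est} is the terminator of the recursion method \cite{hhk}. Lemma \ref{stein} is
the second-order Stein identity \cite{nua,bz}. Lemma \ref{loc} uses it as a loop
equation, in the spirit of \cite{bmp}.

\section{Preliminary results}

We assume the hypothesis of Theorem \ref{t2}, which is weaker than that of Theorem
\ref{t1}. By scaling, take $\sigma=1$. Write $Z=X-\E X$ and $s=\|X\|$, so that
$\lambda_1=s^2/n$, and put
\[
\rho=\sqrt n/s_*\le1,\qquad H=\rho/\sqrt a,\qquad \varepsilon=(na)^{-1/2}.
\]
Since $a\ge n^{-1/3}/2$, we have $\varepsilon\le Ca$, $\varepsilon\le C\eta$ and
$H\le Cn^{1/6}$. The constants $C,c_1>0$ do not depend on $n$ or on the algorithm, and
$n$ is always large. Bounds in probability can be checked along subsequences, which
allows the case distinctions below.

All dimensions $p',n'$ will be comparable to $n$. With $\kappa$ and $\bar y$ as in
\eqref{kappa}, set $z_e=\sqrt{p'}+\sqrt{n'}$, $a_z=\min(\kappa,1)$,
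$\bar y_+=\sqrt{p'n'}e^{\kappa}$, and
\[
\rho^L=\frac{p'+\bar y}{z\sqrt{p'}},\qquad \rho^R=\frac{n'+\bar y}{z\sqrt{n'}},\qquad
q(y)=y-\frac{(y+p')(y+n')}{z^2}=\frac{(y-\bar y)(\bar y_+-y)}{z^2}.
\]
Direct calculation gives $\rho^L\rho^R=e^{-\kappa}$ and
\begin{equation}\label{elem}
\begin{gathered}
z-z_e\asymp za_z^2,\qquad \bar y_+-\sqrt{p'n'}\asymp z^2a_z,\\
0<\partial_z\kappa\le\frac C{za_z},\qquad
0<-\partial_{p'}\kappa,\,-\partial_{n'}\kappa\le\frac C{na_z}.
\end{gathered}
\end{equation}
If $z\ge s_*$, $p'\le p$ and $n'\le n$, then $a_z\ge c_1(a+\sqrt{(p+n-p'-n')/n})$.
Consequently $\kappa_*$ increases from $\kappa_*(0)=\log\vartheta$, and
\begin{equation}\label{osc}
\begin{gathered}
\kappa_*((k+1)b)-\kappa_*(0)\le C\min\Big\{\frac{kb}{na},\sqrt{\frac{kb}n}\Big\}
\le C\min(1,\eta E),\\
I\ge c_1\big(ka+(k\eta)^{3/2}\big).
\end{gathered}
\end{equation}
In particular $E=O(1+I^{2/3})$.

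We use three known facts about a $p'\times n'$ matrix $Y$ of independent $N(0,1)$
entries, with singular values $t_1\ge t_2\ge\cdots\ge t_{\min(p',n')}$.
\begin{itemize}
\item[(F1)] $n^{1/6}(t_1-z_e)$ and $n^{-1/6}(t_1-t_2)^{-1}$ are tight. This follows from
convergence to the stochastic Airy spectrum, which is simple \cite{rrv}.
\item[(F2)] $\PP(t_1^2\ge z_e^2(1+x))\le Ce^{-c_1nx^{3/2}}$ for $0<x\le1$
\cite[Theorem 2]{lr}.
\item[(F3)] For $x>0$, each of the events $t_1\ge z_e+x$ and
$t_{\min(p',n')}\le|\sqrt{p'}-\sqrt{n'}|-x$ has probability at most $e^{-x^2/2}$
\cite{ds}.
\end{itemize}

For a vector field $\Phi$ of a standard Gaussian vector $g$, write
$\nabla^*\Phi=\langle g,\Phi\rangle-\operatorname{div}\Phi$.

\begin{lemma}\label{stein}
If $\Phi$ is smooth with compact support and $f$ is Lipschitz, then
\[
\E\langle\nabla f,\Phi\rangle=\E f\,\nabla^*\Phi,\qquad
\E(\nabla^*\Phi)^2=\E|\Phi|^2+\E\tr\big((\nabla\Phi)^2\big)
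\le\E|\Phi|^2+\E|\nabla\Phi|^2 .
\]
This remains true if the pair $(f,\Phi)$ is defined only up to a common sign.
\end{lemma}

\begin{proof}
Apply $\E\nabla^*(\cdot)=0$ to the fields $f\Phi$ and
$(\nabla^*\Phi)\Phi+\partial_\Phi\Phi$. Neither depends on the sign.
\end{proof}

For a matrix $Y$ and $z>\|Y\|$, define
\[
\LL(Y)=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},\qquad
G_Y(z)=(z-\LL(Y))^{-1}=\begin{pmatrix}G^{11}&G^{12}\\G^{21}&G^{22}\end{pmatrix},\qquad
y_Y(z)=\sum_i\frac{t_i^2}{z^2-t_i^2}.
\]
Then $\langle Y,G^{12}\rangle=y$, $\tr G^{11}=(p'+y)/z$ and $\tr G^{22}=(n'+y)/z$.

\begin{lemma}\label{loc}
Let $Y$ be a standard Gaussian $p'\times n'$ matrix.

(i) For all $z>z_e$ and $m>0$,
$\E[q(y)^2;\ \|Y\|<z,\ |G|\le m]\le C(m^2+m^4)$.

(ii) For every $\delta>0$ there are $K,C$ such that, for each $z\ge z_e+Kn^{-1/6}$, with
probability at least $1-\delta$,
\[
\|Y\|<z,\qquad |G(z)|\le\frac{C\sqrt n}{z\sqrt{a_z}},\qquad
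|y(z)-\bar y(z)|\le\frac{Cn^{1/3}}{a_z}.
\]
\end{lemma}

\begin{proof}
From $dG=G\LL(dY)G$ we obtain
\[
\nabla^*G^{12}=q(y)-|G^{12}|^2,\qquad |\nabla G^{12}|+\big|\nabla|G|\big|\le C|G|^2.
\]
Multiply $G^{12}$ by a smooth function of $|G|/m$ that equals $1$ on $[0,1]$ and vanishes
beyond $2$, and extend the product by zero to $\|Y\|\ge z$. Lemma \ref{stein} gives (i).

For (ii), use (F1) to choose $z_0=z_e+K_0n^{-1/6}$ so that
$\|Y\|\le z_0-2n^{-1/6}$ with probability at least $1-\delta/4$. Let $\phi$ be the
piecewise linear function of $\|Y\|$ that falls from $1$ to $0$ between
$z_0-2n^{-1/6}$ and $z_0-n^{-1/6}$. At $z_0$ we have $\max q\le Cn^{1/3}$ and
$|\langle\nabla\phi,G^{12}\rangle|\le n^{1/3}$. Thus $\E\nabla^*(\phi G^{12})=0$ yields
$\E\phi|G^{12}|^2\le Cn^{1/3}$. Also $|G|^2\le C|G^{12}|^2+C$. Hence, with probability at
least $1-\delta/2$,
\[
|G(z)|^2\le|G(z_0)|^2\le Cn^{1/3}\qquad(z\ge z_0).
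\]
By (i), after discarding probability $\delta/2$, we also have $|q(y)|\le Cn^{1/3}$ both
at $z_0$ and at the given $z$.

At $z_0$, both roots of $q$ are $\sqrt{p'n'}+O(n^{2/3})$. Therefore
$y(z)\le y(z_0)\le\sqrt{p'n'}+Cn^{2/3}$. For large $K$, \eqref{elem} now gives
$\bar y_+(z)-y(z)\ge c_1z^2a_z$, and the bound on $y-\bar y$ follows. If $z\le2z_e$, it
implies $y(z_0)-y(z)\le Cna_z$, so
\[
(z-z_0)|G(z)|^2\le\tr G(z_0)-\tr G(z)\le C\sqrt n\,a_z .
\]
Since $z-z_0\asymp\sqrt n\,a_z^2$, this bounds $|G(z)|$. If $z>2z_e$, use $\|G\|\le C/z$.
\end{proof}

Let $u,w$ be the top unit singular vectors of $X$, and let $\psi=(u,w)$. Let $D$ be the
pseudo-inverse of $s-\LL(X)$, with blocks $D^{11},\dots,D^{22}$.

\begin{lemma}\label{spec}
We have $s=s_*+O_P(1/H)$ and $|D|=O_P(H)$.
\end{lemma}

\begin{proof}
Write $X^TX=xx^T+Y^TY$, where $x=X^T\one/\sqrt p$ and $Y$ is an independent standard
Gaussian $(p-1)\times n$ matrix. For $z>\|Y\|$, we have $s<z$ exactly when
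$x^T(z^2-Y^TY)^{-1}x<1$. Suppose that Lemma \ref{loc}(ii) applies at $z$ and that
$a_z\ge c_1a$. Rotation invariance then gives
\[
x^T(z^2-Y^TY)^{-1}x=\frac{|x|^2}{nz}\big(\tr G^{22}+O_P(|G|)\big)
=\frac{1+\sqrt{p/n}\,\theta}{1+\sqrt{p/n}\,e^{\kappa}}\big(1+O_P(\varepsilon)\big).
\]
Choose $z_+$ with $\kappa=\log\vartheta+K\varepsilon$. Since
$a+K\varepsilon\ge K^{2/3}n^{-1/3}$, the lemma applies for large $K$. Then $s<z_+$ with
probability close to $1$, and $z_+=s_*+O(1/H)$. If $na^3\to\infty$, then
$\vartheta=\theta$ and $\varepsilon=o(a)$, and the choice
$\kappa=\log\theta-K\varepsilon$ gives the lower bound for $s$. If $na^3$ is bounded, the
lower bound follows from $s\ge\|Y\|$ and (F1).

Let $s=s_1\ge s_2\ge\cdots$ be the singular values of $X$. We claim that
$(s-s_2)^{-1}=O_P(H)$. If $na^3\to\infty$, then
$s-s_2\ge s-\|Y\|\ge c_1s_*a^2\gg1/H$ with high probability.

Suppose instead that $na^3$ is bounded. Let $\nu_i$ be the eigenvalues of $Y^TY$, and
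let $x_i$ be the coordinates of $x$ in its Haar distributed eigenbasis. Subtracting the
secular equations at $s^2$ and $s_2^2$ gives
\[
\frac{x_1^2}{(s^2-\nu_1)(\nu_1-s_2^2)}
=\sum_{i\ge2}\frac{x_i^2}{(s^2-\nu_i)(s_2^2-\nu_i)} .
\]
If $s^2-s_2^2\ge(\nu_1-\nu_2)/2$, then (F1) proves the claim. Otherwise
\[
(s^2-s_2^2)^{-2}\le\sum_{i\ge2}\frac{x_i^2/x_1^2}{(\nu_1-\nu_i)^2}
=O_P\big(|G_Y(z_+)|^2/n\big)=O_P(n^{-2/3}),
\]
because $\max_{i\ge2}(z_+^2-\nu_i)/(\nu_1-\nu_i)$ is tight by (F1). The claim follows
again.

The claim and the interlacing $s_i\le t_{i-1}$ show that
$\max_{i\ge2}(z_+-t_{i-1})/(s-s_i)$ is tight. Hence
$|D|=O_P(|G_Y(z_+)|+\sqrt n/s_*)=O_P(H)$.
\end{proof}

Now fix an algorithm. We may assume that pass $j$ queries a $b$-dimensional space
$\VV_j$ orthogonal to the earlier ones. Let $\FF_j$ be generated by the seed and the
first $j$ answers. Let $P_j$ and $Q_j$ project onto the unexplored parts of
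$\mathbb R^p$ and $\mathbb R^n$. Their ranks are $p_j=p-b\lceil j/2\rceil$ and
$n_j=n-b\lfloor j/2\rfloor$. Put
\[
\Pi_j=P_j\oplus Q_j,\qquad Z_j=P_jZQ_j,\qquad \alpha_j=|P_ju|,\qquad \beta_j=|Q_jw| .
\]
When $j$ is fixed we often omit it, and we write $\hat u=Pu/\alpha$ and
$\hat w=Qw/\beta$. Gradients are taken with respect to $Z_j$, with $\FF_j$ held fixed.

\begin{lemma}\label{block}
Given $\FF_j$, the matrix $X-Z_j$ is known, and $Z_j$ is a standard Gaussian
$p_j\times n_j$ matrix. Wherever $s$ is simple,
\begin{equation}\label{grad}
\nabla s=Pu\,(Qw)^T,\qquad d\psi=D\LL(dZ_j)\psi,\qquad
|\nabla\psi|\le2(\alpha+\beta)|D| .
\end{equation}
Almost surely $\alpha\beta>0$. For almost every history, $\alpha+\beta>0$ at every value
of $Z_j$ for which $s$ is simple.
\end{lemma}

\begin{proof}
In bases determined by $\FF_{j-1}$, pass $j$ reveals $b$ rows or $b$ columns of
$Z_{j-1}$. This gives the first assertion by induction. Formula \eqref{grad} is
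first-order perturbation theory.

A pass leaves one of $\alpha,\beta$ unchanged, so by induction we may assume, say, that
$\beta>0$ almost surely. Take a unit vector $e\in\ran P$. At a point where $\beta>0$ and
$Pu=0$, the derivative of $e^Tu$ in the direction $e\hat w^T$ is
$\beta e^TD^{11}e>0$. Such points therefore form a null set. Finally, \eqref{grad} and
Gronwall's inequality show that $\{\alpha=\beta=0\}$ is open in the set where $s$ is
simple. Being null, it is empty.
\end{proof}

Fix a smooth nondecreasing function $h$ that is $0$ on $(-\infty,0]$, positive on
$(0,\infty)$, and $1$ on $[1,\infty)$. For constants $K,K'$, put
\[
z=s_*+K/H,\qquad \Xi=|D|+|G_X(z)|+|G_Z(z)|,\qquad
\chi=1-h\Big(\frac{\Xi}{K'H}-1\Big).
\]
Set $\chi=0$ if $s$ is not simple or $\max(\|X\|,\|Z\|)\ge z$. Given $\delta>0$, Lemmas
\ref{loc} and \ref{spec} let us choose $K,K'$ so that $\PP(\chi=1)\ge1-\delta$.
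Constants may now depend on this choice. The function $\chi$ is smooth with compact
support. Eigenvalues are Lipschitz, so $|\nabla\Xi|\le C\Xi^2$ and $|\nabla\chi|\le CH$.
Let $\rho_j^L,\rho_j^R\asymp\rho$ be the values of $\rho^L,\rho^R$ at $(z;p_j,n_j)$.

\begin{lemma}\label{bal}
Let $0\le j\le k$ and $r\in[-\infty,\infty)$. Put $t=\log(\rho_j^L\beta_j/\alpha_j)$ and
\[
\varpi=h(t)+\big(1-h(t)-h(-t)\big)\,h(r-\log\alpha_j).
\]
Then $\E[\chi^2\varpi^2t]\le C\varepsilon$, uniformly in $j$ and $r$. The same holds with
$\alpha_j$ and $\beta_j$ exchanged and $\rho_j^R$ in place of $\rho_j^L$.
\end{lemma}

\begin{proof}
We first bound $\tr PD^{11}$ on $\{\chi>0\}$. We have
$D\succeq G_X(z)-\psi\psi^T/(2(z-s))$. The matrix $G_X(z)-G_Z(z)$ has rank at most $2$,
and $\Pi G_Z(z)\Pi\succeq G_{Z_j}(z)$ on $\ran\Pi$. With $y=y_{Z_j}(z)$, it follows that
\begin{equation}\label{trace}
\tr PD^{11}-\Xi\ge\frac{p_j+y}{z}-4\Xi\ge\sqrt{p_j}\,\tilde\rho,\qquad
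\tilde\rho:=\frac{p_j+\min(y,\bar y)}{z\sqrt{p_j}}-\frac{8K'H}{\sqrt{p_j}} .
\end{equation}
Since $y\ge0$ and $H/\sqrt n=\rho\varepsilon$, we have $c_1\rho\le\tilde\rho\le\rho^L_j$.
By \eqref{elem}, $(\bar y-y)_+\le C|q(y)|/a$. Also $|G_{Z_j}(z)|\le2K'H$ on
$\{\chi>0\}$. Lemma \ref{loc}(i) therefore gives
\begin{equation}\label{tilde}
\E\chi^2\log\frac{\rho_j^L}{\tilde\rho}
\le C\varepsilon+\frac{C(H+H^2)}{na}\le C\varepsilon .
\end{equation}

Now condition on $\FF_j$, and let $\phi=\chi\varpi$. The weight $\varpi$ is $0$ for
$t\le-1$ and $1$ for $t\ge1$. Thus $\alpha/\beta\le C\rho$ on the support of $\phi$, and
$\beta/\alpha\asymp1/\rho$ wherever $\nabla\varpi\ne0$. By Lemma \ref{block}, $\phi$ is
smooth, $\phi\hat w$ is smooth up to sign, and
\[
|\nabla\phi|+|\nabla(\phi\hat w)|\le CH/\rho=Ca^{-1/2}.
\]
Let $(e_i)$ be an orthonormal basis of $\ran P$. For $\zeta>0$ put
\[
U=\frac{Pu}{\sqrt{\alpha^2+\zeta}},\qquad f_i=\phi\,e_i^TU,\qquad
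\Phi_i=\phi\,e_i\hat w^T .
\]
The trace of $(\nabla\Phi_i)^2$ involves only derivatives in row $i$ of $Z_j$. The sum of
these traces is therefore at most $|\nabla(\phi\hat w)|^2$. Lemma \ref{stein} and the
Cauchy--Schwarz inequality give
\begin{equation}\label{cs}
\sum_i\E\langle\nabla f_i,\Phi_i\rangle
\le(\E\phi^2)^{1/2}\big(p_j\E\phi^2+C/a\big)^{1/2}
\le\sqrt{p_j}\,\E\phi^2+Ca^{-1/2}.
\end{equation}

On the other hand, the derivative of $u$ in the direction $e_i\hat w^T$ is
$\beta D^{11}e_i+(e_i^Tu)D^{12}\hat w$. Using \eqref{trace}, we obtain
\begin{align*}
\sum_i\partial_{e_i\hat w^T}(e_i^TU)
&=\frac{\beta\,\tr\big((P-UU^T)D^{11}\big)}{\sqrt{\alpha^2+\zeta}}
+U^T(P-UU^T)D^{12}\hat w\\
&\ge\frac{\sqrt{p_j}\,\tilde\rho\,\beta}{\sqrt{\alpha^2+\zeta}}-\Xi .
\end{align*}
The terms on the left of \eqref{cs} in which $\phi$ is differentiated add up to
$\E\phi\langle\nabla\phi,U\hat w^T\rangle=O(a^{-1/2})$. Divide by $\sqrt{p_j}$ and let
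$\zeta\downarrow0$. Monotone convergence gives
\[
\E\,\phi^2(\tilde\rho\beta/\alpha-1)\le C\varepsilon .
\]
Remove the conditioning. Since
$t\le(\tilde\rho\beta/\alpha-1)+\log(\rho_j^L/\tilde\rho)$, the result follows from
\eqref{tilde}. The second assertion has the transposed proof.
\end{proof}

Write $\rho_L,\rho_R$ for the values of $\rho^L,\rho^R$ at $(s_*;p,n)$, so that
$\rho_L\rho_R=1/\vartheta$. Let $\gamma_j=\alpha_j$ for odd $j$ and $\gamma_j=\beta_j$
for even $j$. Then $\gamma_0=1$, and $\alpha_j\beta_j=\gamma_j\gamma_{j-1}$.

\begin{lemma}\label{prod}
Every sequence of algorithms satisfies $\alpha_k\beta_k\ge\exp(-I-O_P(E))$. Under the
assumptions of Theorem \ref{t1}, it also satisfies
$\alpha_k\beta_k\ge(1-o_P(1))\rho_L\theta^{1-k}$.
\end{lemma}

\begin{proof}
Let $\rho_j=\rho_j^L$ for odd $j$ and $\rho_j=\rho_j^R$ for even $j$. Put
$r_j=\log(\rho_1\cdots\rho_j/\gamma_j)$ and $\Psi(x)=\int_0^xh^2$. Apply Lemma \ref{bal}
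with $r=\log(\rho_1\cdots\rho_j)$, using its second form for even $j$. Then
$t=r_j-r_{j-1}$. Moreover $\varpi\ge h(r_j)$ if $t\ge0$, and $\varpi\le h(r_j)$ if
$t\le0$. By convexity,
\[
\Psi(r_j)-\Psi(r_{j-1})\le h(r_j)^2t\le\varpi^2t .
\]
Summing gives $\E\chi^2\Psi(r_j)\le Cj\varepsilon$. Hence, on $\{\chi=1\}$,
\[
\log(\alpha_k\beta_k)\ge\log\rho_1+\sum_{j=2}^k\log(\rho_{j-1}\rho_j)-O_P(E),
\]
and the error is $o_P(1)$ if $k\varepsilon\to0$.

Put $\kappa_j=\kappa(z;p_j,n_j)$. The definitions and \eqref{elem} give
\begin{gather*}
-\log\rho_1=\tfrac12\kappa_*(0)+O(1),\qquad
\kappa_j\le\kappa_*((j+1)b)+C\varepsilon,\\
-\log(\rho_{j-1}\rho_j)=\kappa_j+O(\kappa_j-\kappa_{j-1}+b/n).
\end{gather*}
By \eqref{osc}, the total is at most $I+O(E)$. Under the assumptions of Theorem
\ref{t1}, $a\asymp1$ and each $\rho_j$ equals $\rho_L$ or $\rho_R$ up to a factor
$1+O(n^{-1/2})$. Both assertions follow, since $\delta$ is arbitrary.
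\end{proof}

The \emph{von Mises queries} start from a fixed $\VV_1\ni\one$ and take
$\VV_{j+1}=\Pi_j\LL(X)\VV_j$. The matrix $\LL(X)$ is block tridiagonal along these
spaces, and $P_jXQ_j=Z_j$ for $j\ge1$. Let $\psi_j$ be the component of $\psi$ in
$\VV_j$, and let $F_j$ be the restriction of $\Pi_j\LL(X)$ to $\VV_j$. When
$s>\|Z_j\|$, the eigenvalue equation gives
\begin{equation}\label{tail}
\Pi_j\psi=G_{Z_j}(s)F_j\psi_j .
\end{equation}
For $j\ge2$ and given $\FF_{j-1}$, the matrix $F_j$ is standard Gaussian and independent
of $Z_j$. It has $b$ columns and $d_j$ rows, where $d_j=n_j$ for odd $j$ and $d_j=p_j$
for even $j$.

\section{Proof of Theorem \ref{t1}}

Here $\vartheta=\theta$ for large $n$, and $a\asymp1$. Put $\omega=1-\theta^{-2}$ and
$\bar v=\sqrt{\omega/2}\,\rho_L\theta^{1-k}$, so that $v_k=2s_*\bar v/n$. In this section
$A\sim B$ means that $A/B\to1$ in probability. We show that, for any algorithm, the
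conditional law of $s$ is asymptotically normal with variance at least $\bar v^2$. We
then show equality for the von Mises queries.

\begin{proof}
\emph{Step 1: the center.} Let $M=X-Z_k$, $\mathcal S_1=\ran(P_kM)$ and
$\mathcal S_2=\ran(Q_kM^T)$. These spaces are $\FF_k$-measurable and have dimension at
most $kb+1$. Put $\mathcal K=\ker\Pi_k\oplus\mathcal S_1\oplus\mathcal S_2$. With respect
to $\mathcal K\oplus\mathcal K^\perp$,
\[
\LL(X)=\begin{pmatrix}\LL(M)+\LL(A)&B^T\\B&\LL(Y)\end{pmatrix}.
\]
Here $A$ is the block of $Z_k$ between $\mathcal S_1$ and $\mathcal S_2$, $Y$ is its block
on $\mathcal K^\perp$, and $B$ consists of its other two blocks. Given $\FF_k$, the four
blocks are independent and standard Gaussian. Let $Y$ have size $p'\times n'$, and put
\[
\Sigma(z)=\LL(A)+B^TG_Y(z)B .
\]
Let $\bar\Sigma(z)$ equal $(n'+\bar y)/z$ on $\mathcal S_1$, $(p'+\bar y)/z$ on
$\mathcal S_2$, and $0$ on $\ker\Pi_k$.

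With high probability $s>\|Y\|$. Then $z-\lambda_{\max}(\LL(M)+\Sigma(z))$ vanishes at
$s$ and has slope at least $1$. At $z=(1\pm\delta)s_*$, with $\delta$ small and fixed,
Lemma \ref{loc} and a second moment bound give
$|\Sigma-\bar\Sigma|=O_P(kb)=o_P(s_*)$. Hence, with high probability, the equation
\[
s_0=\lambda_{\max}\big(\LL(M)+\bar\Sigma(s_0)\big)
\]
has a unique root, and $s_0\sim s_*$. Choose an $\FF_k$-measurable eigenvector
$\varphi\in\mathcal K$ for this eigenvalue. Let $x_1,x_2$ be the squared lengths of its
components in $\mathcal S_1,\mathcal S_2$, and let $x=x_1+x_2$.

\emph{Step 2: the conditional normal law.} Write $G=G_Y(s_0)$. We have
$|G^{12}|^2=-dy/d(z^2)$ and $|G^{11}|^2=(p'+y)/z^2+|G^{12}|^2$ at $z=s_0$, and similarly
for $G^{22}$. Since $\|Y\|\le(1-c_1)s_0$ with high probability, the Marchenko--Pastur
theorem gives
\begin{equation}\label{g}
|G^{11}|^2\sim\rho_L^2/\omega,\qquad |G^{22}|^2\sim\rho_R^2/\omega,\qquad
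|G^{12}|^2\sim\theta^{-2}/\omega .
\end{equation}
In each case the squared operator norm is smaller by a factor $O_P(1/n)$.

Put $R=\Sigma(s_0)-\bar\Sigma(s_0)$ and $\xi=(\varphi,GB\varphi)$. Then
$(\LL(X)-s_0)\xi=(R\varphi,0)$. Given $\FF_k$ and $Y$, the mean of $R$ has operator norm
$O_P(n^{1/3}/s_*)=o_P(\rho)$ by Lemma \ref{loc}. The vector $R\varphi$ lies in
$\mathcal S_1\oplus\mathcal S_2$, and each of its coordinates has conditional variance at
most $Cx(1+|G|^2)$. So $|R\varphi|^2=O_P(kb\,x)$.

All eigenvalues of $\LL(X)$ other than $s$ are at most $\|Z\|$, which is at most
$s_0-c_1s_*$ with high probability. The component $\xi_\perp$ of $\xi$ orthogonal to
$\psi$ thus satisfies $|\xi_\perp|^2=O_P(kb\,x/s_*^2)$. Moreover
$0\le\xi^T(s-\LL(X))\xi\le2s|\xi_\perp|^2$. Because $kb=o(\sqrt n)$, we get
\begin{equation}\label{pert}
|\xi_\perp|^2=o_P(\rho^2x),\qquad
(s-s_0)|\xi|^2=\varphi^TR\varphi+o_P(\rho x).
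\end{equation}
With high probability $x>0$, since otherwise $\psi$ would be parallel to $\xi$ and
$\alpha_k$ would vanish.

The left and right parts of $B\varphi$ are independent Gaussian vectors, with coordinate
variances $x_2$ and $x_1$. By \eqref{g}, the squared lengths of the two parts of
$GB\varphi$ are asymptotic to $(\rho_L^2x_2+\theta^{-2}x_1)/\omega$ and
$(\rho_R^2x_1+\theta^{-2}x_2)/\omega$. We may therefore scale $\varphi$, measurably in
$\FF_k$, so that $|\xi|^2\sim2=|\psi|^2$. The first part of \eqref{pert} then gives
\begin{equation}\label{ab}
\omega\alpha_k^2\sim x_1+\rho_L^2x_2,\qquad \omega\beta_k^2\sim x_2+\rho_R^2x_1 .
\end{equation}

Given $\FF_k$ and $Y$, the variable $\varphi^TR\varphi/2$ has mean $o_P(\rho x)$. After
centering, it is the sum of an $N(0,x_1x_2)$ variable and an independent centered
Gaussian quadratic form. Its variance is
\[
x_1x_2(1+|G^{12}|^2)+\frac{x_2^2|G^{11}|^2+x_1^2|G^{22}|^2}{2}
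\sim V:=\frac{2x_1x_2+\rho_L^2x_2^2+\rho_R^2x_1^2}{2\omega}\ge c_1\rho^2x^2 .
\]
The matrix of the quadratic form has norm at most $x\|G\|=o_P(\sqrt V)$. By Lyapunov's
theorem and \eqref{pert}, the law of $(s-s_0)/\sqrt V$ given $\FF_k$ converges to
$N(0,1)$ in probability.

\emph{Step 3: the lower bound.} By \eqref{ab},
\[
\omega^2\alpha_k^2\beta_k^2\sim(1+\theta^{-2})x_1x_2+\rho_L^2x_2^2+\rho_R^2x_1^2
\le2\omega V .
\]
Lemma \ref{prod} now gives $V\ge(1-o_P(1))\bar v^2$. Among intervals of a given length, a
normal law gives most mass to the one centered at its mean. Hence every
$\FF_k$-measurable $\hat s$ satisfies
\[
\limsup\PP(|\hat s-s|\le t\bar v)\le\PP(|N(0,1)|\le t)\qquad(t>0).
\]
Since $\lambda_1=s^2/n$ and $s\sim s_*$, this proves the second assertion.

\emph{Step 4: the von Mises queries with $b=1$.} Now
$\mathcal S_1\oplus\mathcal S_2=\VV_{k+1}$ and
$\mathcal K=\VV_1\oplus\dots\oplus\VV_{k+1}$. The restriction of $\LL(M)$ to
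$\mathcal K$ is $J_k$, so $s_0$ is the root of \eqref{est}. Regard the $\psi_j$ as
scalars. Let $\rho'_j=\rho_L$ for even $j$ and $\rho'_j=\rho_R$ for odd $j$. By
\eqref{pert} we have $x\sim\psi_{k+1}^2$, and hence
\[
\sqrt V\sim\psi_{k+1}^2\,\rho'_{k+1}/\sqrt{2\omega}.
\]
For $k=1$ we have $\beta_1=1$, so \eqref{ab} also gives $\psi_2^2\sim\omega$.

Take $z=s_*-K/H$ with $K$ large. With probability close to $1$, we have $s\ge z$,
$\|Z\|\le(1-c_1)z$ and $y_Z(z)\le\bar y(z;p,n)+Cn^{1/3}$. On this event, \eqref{tail} and
$y_{Z_j}\le y_Z$ give, for $2\le j\le k$,
\[
\Big|\frac{\psi_{j+1}}{\psi_j}\Big|\le\frac{F_j^TG_{Z_j}(z)F_j}{|F_j|}
=:\zeta_j\,\frac{d_j+y_{Z_j}(z)}{z\sqrt{d_j}}
\le\zeta_j\,\rho'_j\,(1+Cn^{-1/2}).
\]
The vector $F_j$ is standard Gaussian and independent of $Z_j$, so
$\E[|\zeta_j-1|;\|Z_j\|\le(1-c_1)z]\le Cn^{-1/2}$. Hence $\prod_j\zeta_j\le1+o_P(1)$, and
\[
\sqrt V\le(1+o_P(1))\sqrt{\omega/2}\;\rho'_2\prod_{j=2}^k\rho'_j\rho'_{j+1}
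=(1+o_P(1))\,\bar v .
\]
Together with Step 3 this gives $V\sim\bar v^2$. Step 2 now proves the first assertion.
\end{proof}

\section{Proof of Theorem \ref{t2}}

We may assume that $\widehat\lambda=\hat s^2/n$ with $\hat s\ge0$. Since $s/s_*\to1$ in
probability, it suffices to prove \eqref{low} and \eqref{up} for $|\hat s-s|$, with
$\sqrt a$ in place of $\Delta$.

\begin{proof}
\emph{Step 1: the lower bound.} At time $k$, put $t=\log(\rho_k^L\beta/\alpha)$,
$t'=\log(\rho_k^R\alpha/\beta)$, and
\[
\phi=\chi\,(1-h(t))(1-h(t')),\qquad \Phi=\phi\,\hat u\hat w^T .
\]
Lemma \ref{bal} with $r=-\infty$ shows that $\PP(\phi\ge1/2)\ge1-\delta-o(1)$. On the
support of $\phi$, both $\beta/\alpha$ and $\alpha/\beta$ are at most $C/\rho$. Thus
\eqref{grad} gives $|\nabla\Phi|\le Ca^{-1/2}$. Apply Lemma \ref{stein}, given $\FF_k$,
with $f$ equal to $s-\hat s$ truncated to $[-x,x]$. Since
$\langle\nabla s,\Phi\rangle=\phi\alpha\beta$,
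\begin{equation}\label{anti}
\E\big[\phi\,\alpha_k\beta_k;\ |s-\hat s|<x\big]\le x\,\E|\nabla^*\Phi|\le Cx/\sqrt a .
\end{equation}
By Lemma \ref{prod}, there is $K_1$ such that $\alpha_k\beta_k\ge e^{-I-K_1E}$ with
probability at least $1-\delta$. Take $x=\delta'\sqrt a\,e^{-I-K_1E}$. Then
$\PP(|s-\hat s|<x)\le2\delta+C\delta'+o(1)$, which proves \eqref{low}.

\emph{Step 2: decay along the von Mises queries.} We show that, for $j=j_n\le k$,
\begin{equation}\label{decay}
\gamma_j^2\le\exp\Big(-\int_0^j\kappa_*(bx)\,dx+O_P(E)\Big).
\end{equation}
Fix $i\ge1$. Let $S$ be whichever of $Z_i^TZ_i$ and $Z_iZ_i^T$ acts on the side of
$\VV_{i+1}$. Put $m_\pm=(\sqrt{p_i}\pm\sqrt{n_i})^2$. Let $[\tilde m_-,\tilde m_+]$ be the
smallest interval containing $m_\pm$ and the nonzero eigenvalues of $S$. Define
$\kappa_i=\kappa(s_*;p_i,n_i)$ and $\tilde\kappa_i\ge0$ by
\[
\cosh\kappa_i=1+\frac{2(s_*^2-m_+)}{m_+-m_-},\qquad
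\cosh\tilde\kappa_i=1+\frac{2(s^2-\tilde m_+)_+}{\tilde m_+-\tilde m_-}.
\]

Suppose that $s^2>\tilde m_+$. By \eqref{tail}, the part of $\Pi_i\psi$ on this side is
$\xi=(s^2-S)^{-1}v$ with $v\in\VV_{i+1}$, and $|\xi|=\gamma_{i-1}$. If $\pi$ is a
polynomial of degree $l$ with $\pi(s^2)=1$, then $\xi-\pi(S)\xi$ lies in
$\VV_{i+1}+\VV_{i+3}+\dots+\VV_{i+2l-1}$. Take $\pi(x)$ proportional to $x$ times the
Chebyshev polynomial of degree $l-1$ for $[\tilde m_-,\tilde m_+]$. Since
$\tilde m_+/s^2\le Ce^{-\tilde\kappa_i}$, we obtain
\begin{equation}\label{cheb}
\gamma_{i-1+2l}\le\|\pi(S)\|\,\gamma_{i-1}\le Ce^{-l\tilde\kappa_i}\gamma_{i-1}.
\end{equation}
If $s^2\le\tilde m_+$, the resulting bound is trivial.

Work on the event $\mathcal E=\{|s-s_*|\le K/H,\ \|Z\|\le2(\sqrt p+\sqrt n)\}$. The
function $f(x)=\arcosh(1+x)$ is concave, with $f(0)=0$ and $xf'(x)\le1$. Reducing its
argument by a fraction $\zeta$ therefore costs at most $\zeta f(x)$, and at most $2\zeta$
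if $\zeta\le1/2$. For the change of numerator, use the first bound when $\kappa_i$ is
below a large constant and the second otherwise. With \eqref{elem}, this gives
\[
\kappa_i-\tilde\kappa_i\le\frac Ca\Big(\sqrt{\frac an}+\frac{\tilde m_+-m_+}{n}\Big)
+C\,\frac{m_--\tilde m_-}{n}.
\]
By (F2) and (F3), $\E(\tilde m_+-m_+)\le Cn^{1/3}$ and $\E(m_--\tilde m_-)\le C\sqrt n$.
Hence $\E[(\kappa_i-\tilde\kappa_i)_+;\mathcal E]\le C\varepsilon$.

Iterate \eqref{cheb} with $l=\lceil1/\eta\rceil$, shortening the last segment if needed.
For even $j$, start from $\gamma_0=1$. For odd $j$, start from
$\gamma_1\le\|Z\|/s\le Ce^{-\kappa_*(0)/2}$. There are $O(E)$ segments, and the losses
$l(\kappa_i-\tilde\kappa_i)_+$ add up to $O_P(k\varepsilon)$. Finally,
$\kappa_i\ge\kappa_*((i-1)b)$, and by \eqref{osc} the resulting Riemann sum differs from
the integral by $O(l\eta E)=O(E)$. This proves \eqref{decay}.

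\emph{Step 3: the estimator.} Form $\widehat X$ by replacing the unexplored block $Z_k$
with a fresh Gaussian block, and return $\hat s=\|\widehat X\|$. Given $\FF_k$, the
variables $s$ and $\hat s$ are independent and identically distributed. It is thus enough
to bound $s-\hat s$ from above.

Given $\FF_k$ and $\hat s$, consider the set of values of $Z_k$ for which $s\le\hat s$.
With probability at least $1-\delta$, this set has Gaussian measure at least $\delta$. By
Gaussian concentration, the actual $Z_k$ lies at distance $O_P(1)$ from it. As $s$ is
convex in $Z_k$, \eqref{grad} and \eqref{decay} give
\[
s-\hat s\le|\nabla s|\,O_P(1)=\gamma_k\gamma_{k-1}\,O_P(1)\le\exp(-I+O_P(E)).
\]
This is \eqref{up} with the factor $a^{-1/2}$.

\emph{Step 4: the factor $b^2$.} By Step 3 we may assume that $a\to0$ and
$b\le a^{-1/4}$. Then $H\asymp a^{-1/2}$, and $\eta\le2ab^{1/3}\to0$. If $k(a+\eta)$ is
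bounded, then $I=O(1)$ by \eqref{osc}, and Lemma \ref{spec} gives
$s-\hat s=O_P(\sqrt a)$.

Suppose that $k(a+\eta)\to\infty$. Then $I/E\to\infty$, and
$L=\lfloor1/(a+\eta)\rfloor$ is $o(k)$. By \eqref{decay} and \eqref{osc},
\begin{equation}\label{mass}
\sum_{k-L<j\le k}|\psi_j|^2\le|\Pi_{k-L}\psi|^2\le\exp(-I+O_P(E))=o_P(1).
\end{equation}
For $k-L<j\le k$, we have
\[
s_*-\sqrt{p_j}-\sqrt{n_j}\ge c_1\big(\sqrt n\,a^2+kb/\sqrt n\big)\gg\sqrt a ,
\]
because either $na^3\to\infty$, or $a\asymp n^{-1/3}$ and $kb\gg n^{1/3}$. Lemma
\ref{loc} therefore applies to $Z_j$ at $z=s_*\pm K\sqrt a$.

Put $\Sigma_j(z)=F_j^TG_{Z_j}(z)F_j$ and $T_j(z)=(d_j+\bar y(z;p_j,n_j))/z$. At these two
points, the lemma and a second moment bound give
$\|\Sigma_j-T_j\,\mathrm{Id}\|=O_P(b/\sqrt a)$. Between them $\Sigma_j$ is monotone and
$|T_j'|\le C/a$. The same holds for the matrix $\widehat\Sigma_j$ built from $\widehat X$
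and its block $\widehat Z_j=P_j\widehat XQ_j$. Hence
\begin{equation}\label{self}
\|\Sigma_j(s)-\widehat\Sigma_j(s)\|=O_P(b/\sqrt a),
\end{equation}
with tail bounds uniform in $j$.

Test $\LL(\widehat X)$ on the vector
$\xi=(1-\Pi_j)\psi+G_{\widehat Z_j}(s)F_j\psi_j$. The eigenvalue equation for $\psi$
gives
\[
(s-\hat s)|\xi|^2\le\xi^T\big(s-\LL(\widehat X)\big)\xi
=\psi_j^T\big(\Sigma_j(s)-\widehat\Sigma_j(s)\big)\psi_j ,
\]
and $|\xi|^2\ge2-o_P(1)$ by \eqref{mass}. By Markov's inequality, with probability close
to $1$ the bound \eqref{self} holds with one constant for at least half of the $L$
indices. For one of these indices, $|\psi_j|^2$ is at most $2/L$ times the sum in
\eqref{mass}. Since $1/L\le Cab^{1/3}$, we conclude that
$s-\hat s\le b^2\sqrt a\,\exp(-I+O_P(E))$. This completes the proof of \eqref{up}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $k\log\vartheta\to\infty$, then $I\ge(k-\frac12)\log\vartheta\to\infty$ and $E=o(I)$,
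so \eqref{up} applies. If $k\log\vartheta$ is bounded along a subsequence, then so are
$ka$ and $k\eta$. By \eqref{osc}, $I$ and $E$ are bounded there, and \eqref{low} excludes
an error $o_P(\Delta)$.
\end{proof}

Finally, the argument for \eqref{anti} at time $0$, where $\alpha_0=\beta_0=1$, shows that
$\lambda_1$ is not concentrated on any scale smaller than $\Delta$. It is concentrated on
the scale $\Delta$ by Lemma \ref{spec} when $\theta\le2$, and by Gaussian concentration
of $s$ when $\theta>2$. This justifies the description of $\Delta$ in the introduction.

\begin{thebibliography}{99}\small
\bibitem{bn} A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank
approximation. arXiv:2304.03191.
\bibitem{bz} P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other
applications in high-dimensional inference. \emph{Ann. Statist.} 49, 2021.
\bibitem{bgn} F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of
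low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.}
111, 2012.
\bibitem{bmp} P. Bourgade, K. Mody and M. Pain. Optimal local law and central limit
theorem for $\beta$-ensembles. \emph{Comm. Math. Phys.} 390, 2022.
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient
complexity of linear regression. \emph{COLT}, 2020.
\bibitem{bryc} W. Bryc and J. W. Silverstein. Singular values of large non-central random
matrices. arXiv:1802.02960.
\bibitem{cmw} M. Celentano, A. Montanari and Y. Wu. The estimation error of general first
order methods. \emph{COLT}, 2020.
\bibitem{chen} C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel. A
new angle on matrix-vector complexity. arXiv:2611.31955.
\bibitem{cs} H. Cheng and M. Song. Asymptotic normality of the largest eigenvalue for
noncentral sample covariance matrices. arXiv:2410.17085.
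\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower
bounds for log-concave sampling. \emph{J. ACM} 71, 2024.
\bibitem{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and
Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol. I, 2001.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector
complexity of $Ax=b$. arXiv:2602.04842.
\bibitem{dt} X. Ding and T. Trogdon. The conjugate gradient algorithm on a general class
of spiked covariance matrices. \emph{Quart. Appl. Math.} 80, 2022.
\bibitem{fk} Z. F\"uredi and J. Koml\'os. The eigenvalues of random symmetric matrices.
\emph{Combinatorica} 1, 1981.
\bibitem{hhk} R. Haydock, V. Heine and M. J. Kelly. Electronic structure based on the
local atomic environment for tight-binding bands. \emph{J. Phys. C} 5, 1972.
\bibitem{john} I. M. Johnstone. On the distribution of the largest eigenvalue in
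principal components analysis. \emph{Ann. Statist.} 29, 2001.
\bibitem{kuij} A. B. J. Kuijlaars. Which eigenvalues are found by the Lanczos method?
\emph{SIAM J. Matrix Anal. Appl.} 22, 2000.
\bibitem{lr} M. Ledoux and B. Rider. Small deviations for beta ensembles.
\emph{Electron. J. Probab.} 15, 2010.
\bibitem{nua} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed.
Springer, 2006.
\bibitem{pt} E. Paquette and T. Trogdon. Universality for the conjugate gradient and
MINRES algorithms on sample covariance matrices. \emph{Comm. Pure Appl. Math.} 76, 2023.
\bibitem{rrv} J. A. Ram\'irez, B. Rider and B. Vir\'ag. Beta ensembles, stochastic Airy
spectrum, and a diffusion. \emph{J. Amer. Math. Soc.} 24, 2011.
\bibitem{silv85} J. W. Silverstein. The smallest eigenvalue of a large dimensional
Wishart matrix. \emph{Ann. Probab.} 13, 1985.
\bibitem{silv94} J. W. Silverstein. The spectral radii and norms of large dimensional
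non-central random matrices. \emph{Comm. Statist. Stochastic Models} 10, 1994.
\bibitem{ser} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower
bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.
\bibitem{zhang} Y. Zhang. Eigenvalue and eigenvector approximation for random matrices
using low-degree polynomials. arXiv:2609.28781.
\end{thebibliography}
\end{document}
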